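# THE COST OF A VANISHING TILT IN FEASIBLE SEQUENTIAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The feasible sequential quadratic programming algorithm of Hu, Xiao and Chen gains superlinear convergence by reducing its tilting parameter like $\|d^k\|^\nu$, where $0<\nu<1$. We determine what this costs. Assume bounded Lipschitz gradients, uniform linear independence and bounded, uniformly positive definite matrices. Then the worst-case number of iterations needed to reach a KKT residual $\epsilon$ has exact order $\epsilon^{-2-\nu}$, *for every deterministic rule of choosing the matrices*. Without the Dennis–Moré condition, convergence can be sublinear at a regular solution of a twice continuously differentiable convex problem. We also show that no nondecreasing function of the previous direction's length, used as the tilt, gives both an $O(\epsilon^{-2})$ bound and superlinear convergence with exact Hessians.

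## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min f_0(x)\quad\text{such that}\quad f_j(x)\le 0,\quad j\in I=\{1,\dots,m\},$$

where $x\in R^n$ and all the functions are continuously differentiable.

A method of feasible directions tilts its search direction into the feasible set. With a fixed tilt, as in Pironneau and Polak [12] and Cawood and Kostreva [2], the rate of convergence is in general linear at best. Feasible sequential quadratic programming (SQP), introduced by Panier and Tits [11], lets the tilt vanish and adds a second-order correction. Kostreva and Chen [7], Lawrence and Tits [8] and Zhu [13] obtain the tilted direction from a single quadratic program with a parameter $\sigma_k\to0$.

Hu, Xiao and Chen [6] take $\sigma_{k+1}=\min\{\sigma_1,\|d^k\|^\nu\}$, a correction with margin $\|d^k\|^\tau$, where $2<\tau<3$, and the working set of [4]. They prove global convergence. Under a Dennis–Moré condition they also prove superlinear convergence without strict complementarity. Neither result gives a number of iterations or an order of convergence.

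For other methods, worst-case bounds of order $\epsilon^{-2}$ are known. Cartis, Gould and Toint [1] showed that steepest descent and Newton's method can need essentially this many iterations without constraints. Curtis, O'Neill and Robinson [3] give an $O(\epsilon^{-2})$ bound for deterministic equality constrained SQP. Li and Milz [9] give one for a Fritz John residual in a method of feasible-direction type. We know of no published lower bound that measures the effect of a vanishing tilt.

In this paper we prove such bounds, together with matching upper bounds. Suppose that the constraint Hessians are Hölder continuous with exponent $\theta\in[0,1]$, where $\theta=0$ means only that the gradients are Lipschitz. For $\theta\ne\tau-2$ put

$$\gamma=\begin{cases}\max\{\nu-\theta,0\},&\theta<\tau-2,\\ 0,&\theta>\tau-2.\end{cases}\tag{1.1}$$

Under the assumptions stated in Sections 2 and 4, the algorithm of [6] has the following properties.

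1. Its worst-case iteration count has exact order $\epsilon^{-2-\gamma}$. The lower bound uses two variables and one constraint. It holds for every deterministic choice of bounded, uniformly positive definite matrices, including safeguarded quasi-Newton updates and safeguarded exact Hessians.
2. At a regular solution, without the Dennis–Moré condition, the error is $O(k^{-1/\gamma})$ if $\gamma>0$, and decreases R-linearly if $\gamma=0$. For $0<\theta<\min\{\nu,\tau-2\}$, a convex problem attains the sublinear rate.
3. With the exact Hessian, its R-order on a strongly convex quadratic program is at most $(1+\sqrt{1+4\nu})/2$, which is below the golden ratio.

The first and third results are proved for general tilting functions, and this gives the incompatibility stated in the abstract. The idea of prescribing a function along a run comes from [1], and that of a resisting oracle from Nemirovsky and Yudin [10]. The mechanism here is specific to the arc search. The correction measures the curvature of a constraint over the whole step. Once the objective rejects that step, only the tilt protects shorter steps from a larger local curvature.

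Section 2 states the algorithm and some basic estimates. Section 3 treats global complexity and Section 4 treats local rates. Section 5 discusses the scope of the results.

## 2. Description of algorithm

Let $\mathcal L(x,u)=f_0(x)+\sum_{j\in I}u_jf_j(x)$ and $f=(f_j,\ j\in I)$. As in [6], put

$$\Phi(x,u)=\begin{pmatrix}\nabla_x\mathcal L(x,u)\\ \min\{-f(x),u\}\end{pmatrix},\qquad \pi(x)=\arg\min_u\Big(\|\nabla_x\mathcal L(x,u)\|^2+\sum_{j\in I}f_j(x)^2u_j^2\Big).$$

The KKT residual at $x^k$ is $\Gamma_k=\|\Phi(x^k,\pi(x^k))\|$. We denote by $N(\epsilon)$ the least $k$ with $\Gamma_k\le\epsilon$. We also write

$$R_j(d)=f_j(x^k+d)-f_j(x^k)-\nabla f_j(x^k)^Td .$$

**ALGORITHM**

**Parameters** $r,r_j,\eta_0>0$; $\tau\in(2,3)$; $\nu,\beta,\zeta,\sigma_1\in(0,1)$; $\alpha\in(0,1/2)$; a nondecreasing tilting function $\phi:(0,\infty)\to(0,\sigma_1]$.

**Data** A feasible point $x^1$ and a symmetric positive definite matrix $H_1$.

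**Step 1** Let $\eta_k$ be the first of $\eta_{k-1},\zeta\eta_{k-1},\zeta^2\eta_{k-1},\dots$ for which the gradients $\nabla f_j(x^k)$ indexed by $A^k=\{j:f_j(x^k)\ge-\eta_k\sqrt{\Gamma_k}\}$ are linearly independent.

**Step 2** Find the solution $(z_k,d^k)$ of

$$\min\ rz+\tfrac12d^TH_kd\quad\text{such that}\quad \nabla f_0(x^k)^Td\le rz,\quad f_j(x^k)+\nabla f_j(x^k)^Td\le r_j\sigma_kz\ \ (j\in A^k).\tag{2.1}$$

Stop if $d^k=0$.

**Step 3** Put $\mu_j=r_j\sigma_k|z_k|$. Let $\kappa_j=\|d^k\|^\tau$ if $\mu_j\le\|d^k\|^2$, and $\kappa_j=r_j\sigma_k^\nu|z_k|\,\|d^k\|$ otherwise. Let $\tilde d^k$ be the solution of least $H_k$-norm of

$$\nabla f_j(x^k)^T\tilde d=\mu_j-\kappa_j-R_j(d^k),\qquad j\in A^k.\tag{2.2}$$

If $\|\tilde d^k\|>\|d^k\|$, reset $\tilde d^k=0$.

**Step 4** With $\Delta_\lambda=\lambda d^k+\lambda^2\tilde d^k$, let $\lambda_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies

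$$f_0(x^k+\Delta_\lambda)\le f_0(x^k)+\alpha\lambda\nabla f_0(x^k)^Td^k,\tag{2.3}$$

$$f_j(x^k+\Delta_\lambda)\le0,\qquad j\in I.\tag{2.4}$$

**Step 5** Set $x^{k+1}=x^k+\Delta_{\lambda_k}$ and $\sigma_{k+1}=\phi(\|d^k\|)$. Choose a symmetric positive definite $H_{k+1}$ and repeat.

The algorithm of [6] is the case

$$\phi(t)=\min\{\sigma_1,t^\nu\}.\tag{2.5}$$

Equation (2.2) is a rearrangement of its least squares constraints, with the switch between the two margins read separately for each $j$. The first three assumptions below are those of [6].

**Assumption $A_1$.** The active constraint gradients are linearly independent at every feasible point.

**Assumption $A_2$.** The iterates are bounded.

**Assumption $A_3$.** The eigenvalues of every $H_k$ lie in $[a,b]$, where $a>0$.

Complexity bounds need a quantitative hypothesis.

**Assumption $B_\theta$** ($0\le\theta\le1$). There are $L,\chi>0$, and an open convex set $D$ containing the closed balls of radius $2\|d^k\|$ about the points $x^k$, with the following properties.

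(i) On $D$, the gradients of $f_0,\dots,f_m$ are bounded by $L$ and are $L$-Lipschitz. If $\theta>0$, the Hessians of $f_1,\dots,f_m$ are $\theta$-Hölder on $D$ with constant $L$.

(ii) For each $k$, the matrix formed by the gradients $\nabla f_j(x^k)$ with $f_j(x^k)\ge-\chi$ has full column rank and singular values at least $\chi$.

(iii) $f_0(x^1)-f_0(x^k)\le L$ for all $k$.

In Sections 2 and 3, $c$ and $C$ denote positive constants depending only on $m,L,\chi,\theta,a,b$ and the parameters. They may change from line to line. We omit the iteration index and the argument $x^k$ when there is no ambiguity.

The multipliers $u_0\ge0$ and $u\ge0$ of (2.1), with $u_j=0$ for $j\notin A^k$, satisfy complementarity and

$$Hd+u_0\nabla f_0+\sum_ju_j\nabla f_j=0,\qquad u_0+\frac{\sigma}{r}\sum_jr_ju_j=1.\tag{2.6}$$

Multiplying the first equation by $d$ and using complementarity gives

$$-rz=d^THd+\sum_ju_j|f_j|,\qquad\text{and hence}\qquad a\|d\|^2\le r|z|\le-\nabla f_0^Td.\tag{2.7}$$

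Under $B_\theta$ it follows that $r|z|\le L\|d\|$.

**Lemma 2.1.** *Suppose that $A_3$ and $B_\theta$ hold. Then $\eta_k\ge c$ and $\Gamma_k\le C\|d^k\|$. There is also a constant $\bar d>0$ such that, whenever $\|d\|\le\bar d$,*

$$u_0\ge c,\qquad \|u/u_0-\pi(x)\|\le C\|d\|,\qquad \|\tilde d\|\le C(\|d\|^2+\sigma|z|).$$

*The last estimate also holds before any reset.*

PROOF: Define $Bv=\big(\sum_jv_j\nabla f_j,\ (f_jv_j)_{j\in I}\big)$. The components of $v$ with $f_j<-\chi$ are bounded by $\|Bv\|/\chi$. The others are then controlled by $B_\theta$(i) and (ii), so $\|Bv\|\ge c\|v\|$. Since $\pi(x)$ minimises $\|Bv+(\nabla f_0,0)\|$, both $\|\pi(x)\|$ and $\Gamma_k$ are at most $C$. Step 1 accepts any $\eta$ with $\eta\sqrt{\Gamma_k}\le\chi$, so $\eta_k\ge c$.

By (2.6) and (2.7), $\|Bu+u_0(\nabla f_0,0)\|\le C\|d\|$. Thus $\|u\|\le C(u_0+\|d\|)$, and the second equation of (2.6) gives $u_0\ge c$ for $\|d\|\le\bar d$. The minimising property of $\pi(x)$ now yields $\|u/u_0-\pi(x)\|\le C\|d\|$.

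If $u_j>0$, then $|f_j|=|\nabla f_j^Td+\mu_j|\le C\|d\|$. Therefore $\|\Phi(x,u/u_0)\|\le C\|d\|$, and so $\Gamma_k\le C\|d\|$. For $\|d\|>\bar d$, this inequality follows from $\Gamma_k\le C$.

Finally, decrease $\bar d$ so that $\|d\|\le\bar d$ implies $\eta_0\sqrt{\Gamma_k}\le\chi$. Then $B_\theta$(ii) applies to $A^k$, and the right side of (2.2) is $O(\|d\|^2+\sigma|z|)$. ∎

## 3. Global complexity

We first bound the step size from below. The constant $\bar d$ may be decreased in the proof.

**Lemma 3.1.** *Suppose that $A_3$ and $B_\theta$ hold. Then (2.3) holds for all $\lambda\le c$, and*

$$\lambda_k\ge c\min\Big\{1,\ \frac{\sqrt{\Gamma_k}}{\|d^k\|},\ \frac{\sigma_k|z_k|}{\|d^k\|^{2+\theta}}\Big\}.\tag{3.1}$$

*If $\theta>\tau-2$ and $\|d^k\|\le\bar d$, the third term can be omitted.*

PROOF: We always have $\|\Delta_\lambda\|\le2\lambda\|d\|$ and $\|\tilde d\|\le C|z|$. The latter follows from (2.7), using Lemma 2.1 if $\|d\|\le\bar d$, and $\|\tilde d\|\le\|d\|^2/\bar d$ otherwise. Hence

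$$f_0(x+\Delta_\lambda)-f_0-\alpha\lambda\nabla f_0^Td\le-(1-\alpha)\lambda r|z|+C\lambda^2|z|,$$

which proves the first statement.

For $j\notin A^k$ we have $f_j(x+\Delta_\lambda)\le-\eta_k\sqrt{\Gamma_k}+2L\lambda\|d\|$. This accounts for the second term of (3.1).

Now let $j\in A^k$. Since $f_j+\lambda\nabla f_j^Td\le-\lambda\mu_j$,

$$f_j(x+\Delta_\lambda)\le-\lambda r_j\sigma|z|+C\lambda^2|z|,$$

so this constraint holds for $\lambda\le c\sigma$. If $\|d\|>\bar d$, that suffices, because the third term of (3.1) is at most $C\sigma$. If $\|d\|\le\bar d$ and a reset occurs, Lemma 2.1 gives $\|d\|\le C(\|d\|^2+\sigma\|d\|)$. Then $\sigma\ge c$, and the same estimate suffices.

In the remaining case (2.2) holds, and

$$f_j(x+\Delta_\lambda)\le-\lambda(1-\lambda)\mu_j-\lambda^2\kappa_j+R_j(\Delta_\lambda)-\lambda^2R_j(d).$$

By $B_\theta$(i),

$$|R_j(\Delta_\lambda)-R_j(\lambda d)|\le2L\lambda^3\|d\|\,\|\tilde d\|,\qquad |R_j(\lambda d)-\lambda^2R_j(d)|\le L\lambda^2\|d\|^{2+\theta}.$$

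Also $\|\tilde d\|\le C(\|d\|^2+\mu_j)$. For $\lambda\le1/2$ and small $\bar d$ we obtain

$$f_j(x+\Delta_\lambda)\le-\tfrac14\lambda\mu_j-\lambda^2\kappa_j+C\lambda^2\|d\|^{2+\theta}.$$

This proves (3.1). Finally, either $\kappa_j=\|d\|^\tau$ or $\mu_j>\|d\|^2$. If $\theta>\tau-2$ and $\bar d$ is small, the right side is negative in both cases. ∎

**Theorem 3.1.** *Suppose that $A_3$ and $B_\theta$ hold, and let $0<\epsilon<1$. Then*

$$N(\epsilon)\le C\epsilon^{-2}\max\{1,\ \epsilon^\theta/\phi(c\epsilon)\}.$$

*If $\theta>\tau-2$, then $N(\epsilon)\le C\epsilon^{-2}$.*

PROOF: For $2\le k<N(\epsilon)$, Lemma 2.1 gives $\|d^k\|\ge c\epsilon$ and $\sigma_k\ge\phi(c\epsilon)$. By (2.3), (2.7) and (3.1), the objective decreases by at least

$$c\min\{\|d^k\|^2,\ \sqrt{\Gamma_k}\,\|d^k\|,\ \sigma_k\|d^k\|^{2-\theta}\}\ge c\epsilon^2\min\{1,\ \phi(c\epsilon)\epsilon^{-\theta}\}.$$

Summing proves the first bound.

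Let $\theta>\tau-2$. The decrease is at least $c\epsilon^2$ if $\|d^k\|\le\bar d$. It is also at least $c\epsilon^2$ if $\|d^{k-1}\|>\bar d$, since then $\sigma_k\ge\phi(\bar d)$. Of any two consecutive iterations, at least one is of one of these kinds. ∎

For the lower bounds we use problems in $x=(y,w)\in R^2$ of the form

$$f_0(x)=w-g(y)+F(y),\qquad f_1(x)=g(y)-w.\tag{3.2}$$

Write $s=w-g(y)$ for the slack, so that $f_0=s+F(y)$. At a given iteration, put

$$e=|F'(y)|,\qquad \xi=\xi_k=r_1\sigma_k/r\le\xi_1,\qquad \mu=\mu_1,\qquad\kappa=\kappa_1.$$

Let $d_y$ and $h_\lambda$ be the $y$-components of $d$ and $\Delta_\lambda$, and let $S(\lambda)$ be the slack at $x+\Delta_\lambda$. Finally, put $R(h)=g(y+h)-g(y)-g'(y)h$.

**Lemma 3.2.** *Consider (3.2), with $g'$ $L$-Lipschitz and $A_3$ in force. If $e>0$ and $e+|g'(y)|+s/e$ is sufficiently small, then $\Gamma_k\ge e/2$, $A^k=\{1\}$, and no reset occurs. Moreover,*

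$$-\nabla f_0^Td=r|z|=\frac{s-F'(y)d_y}{1+\xi},\qquad \mu=\xi r|z|,\qquad d_y=-\frac{F'(y)\,(1+o(1))}{(1+\xi)H_{11}},\tag{3.3}$$

$$\|d\|=|d_y|(1+o(1)),\qquad \|\tilde d\|=O(s+e^2),\qquad \|d\|^3\le\kappa=O(e^\tau+se),\tag{3.4}$$

$$S(\lambda)=(1-\lambda)s+\lambda(1-\lambda)\mu-\lambda^2Q_\lambda,\qquad Q_\lambda=\lambda^{-2}R(h_\lambda)-R(d_y)-\kappa.\tag{3.5}$$

*Here $H_{11}$ is the $(y,y)$ entry of $H$, and $o(1)$ tends to zero uniformly with $e+|g'(y)|+s/e$. In particular, $h_\lambda=\lambda d_y(1+o(1))$ for $0<\lambda\le1$.*

PROOF: The vector $T=(1,g'(y))$ satisfies $T^T\nabla f_1=0$ and $T^T\nabla f_0=F'(y)$. Hence $\Gamma_k\ge e/\|T\|\ge e/2$. Since $\nabla f_1$ never vanishes, $\eta_k=\eta_0$, and therefore $A^k=\{1\}$.

We have $\nabla f_0^Td=F'(y)d_y-\nabla f_1^Td$ and $\nabla f_1^Td\le s$. Thus (2.7) gives $a\|d\|^2\le e\|d\|+s$, so $d=o(1)$. The $w$-component of (2.6) gives $u_1-u_0=o(1)$, and $u_0+\xi u_1=1$. Both multipliers therefore equal $1/(1+\xi)+o(1)$, and both constraints of (2.1) bind. This gives $\nabla f_1^Td=s-\mu$ and the first two statements of (3.3).

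It follows that $d_w=g'(y)d_y+\mu-s=o(|d_y|+e)$. Multiplying (2.6) by $T$ gives

$$H_{11}d_y+o(|d_y|+e)=-u_0F'(y).$$

This proves the formula for $d_y$ and the estimate of $\|d\|$.

The bounds on $\kappa$ follow from its definition. For the lower bound in the case $\mu>\|d\|^2$, note that $\kappa\ge\mu\|d\|$. The right side of (2.2) is $O(s+e^2)=o(\|d\|)$, so there is no reset. Substituting (2.2) in the expansion of $f_1(x+\Delta_\lambda)$ gives (3.5). ∎

The next lemma shows that when $Q_\lambda$ is positive, backtracking quickly consumes the slack. After that, the tilt alone limits the step.

**Lemma 3.3.** *Suppose that (3.5) holds, and let $q,c_1,c_2,c_3>0$ with $s\le q$. Assume that (2.3) holds for all $\lambda\le c_3$. Assume also that $c_1q\le Q_\lambda\le c_2q$ for all $\lambda\le c_3$ and for $\lambda=\lambda_k$. Then, with $v=\sqrt{s/q}$,*

$$\lambda_k\le C(v+\mu/q),\qquad \sqrt{s_{k+1}/q}\le\varrho v+C\mu/q,$$

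*where $C$ and $\varrho<1$ depend only on $c_1,c_2,c_3,\beta$.*

PROOF: Put $c_4=\min\{c_3,1/2,(2c_2)^{-1/2}\}$. For $\lambda\le c_4v$ we have $S(\lambda)\ge s/2-c_2c_4^2s\ge0$, so both tests hold. Hence $\lambda_k\ge\beta c_4v$. On the other hand,

$$0\le\frac{s_{k+1}}q\le v^2+\lambda_k\frac\mu q-c_1\lambda_k^2\le v^2-\frac{c_1}2\lambda_k^2+\frac{\mu^2}{2c_1q^2}.$$

Both claims follow, with $\varrho^2=1-c_1\beta^2c_4^2/2$. ∎

A *matrix rule* is a deterministic procedure that returns a symmetric $H_k$ with eigenvalues in $[a,b]$. It may use the values and all derivatives of the problem functions at the points evaluated so far, including $x^k$.

**Theorem 3.2.** *Fix the parameters, $a$, $b$ and $\theta\in[0,1]$. There are $L,\chi,c,C,\epsilon_0>0$ with the following property. For every matrix rule and every $\epsilon\le\epsilon_0$, there is a $C^\infty$ problem with $n=2$ and $m=1$, and a starting point, such that $A_1$, $A_2$ and $B_\theta$ hold and $N(\epsilon)\ge c\epsilon^{-2}$. If $\theta<\tau-2$, the problem also satisfies*

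$$N(\epsilon)\ge c\,\epsilon^{\theta-2}/\phi(C\epsilon).$$

PROOF: Put

$$\ell=\frac1{2(1+\xi_1)b},\qquad \Lambda=\frac2a,\qquad \omega=\frac{\alpha}{4(1+\xi_1)},\qquad t_0=\frac{\omega\ell}{40},\qquad \delta=\frac{4\epsilon}\omega .$$

Fix $C^\infty$ functions $G$ and $P$ such that

- $G(t)=t^2$ for $|t|\le\ell/4$, and $G(t)=0$ for $|t|\ge\ell/2$;
- $\omega\le P\le1$, with $P=1$ outside $(t_0,3\Lambda)$ and $P=\omega$ on $[2t_0,2\Lambda]$.

We use (3.2), starting from $x^1=(0,0)$, with $F(0)=0$. Initially $g=0$ and $F'=-\delta$. To insert an *obstacle* centred at $\bar y$ means to set

$$g(y)=\delta^{2+\theta}G\Big(\frac{y-\bar y}\delta\Big),\qquad F'(y)=-\delta P\Big(\frac{y-\bar y}\delta\Big)$$

on the interval $[\bar y-\ell\delta/2,\ \bar y+3\Lambda\delta]$. These intervals will be disjoint. Thus

$$|g'|\le C\delta^{1+\theta},\qquad |g''|\le C\delta^\theta,\qquad |g'''|\le C\delta^{\theta-1},\qquad |F''|\le C.$$

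So $A_1$ and $B_\theta$(i), (ii) hold with $D=R^2$ and constants independent of $\epsilon$. Below, $\delta$ is sufficiently small. The proof has four parts.

**a. Estimates valid for any placement of obstacles.** Suppose that $s\le K\delta^2$, where $K$ is a constant. Since $\omega\delta\le e\le\delta$, Lemma 3.2 gives

$$\Gamma_k\ge2\epsilon,\qquad 0<d_y\le\Lambda\delta,\qquad 0<h_\lambda\le\tfrac32\lambda d_y,\qquad \|\tilde d\|=O(\delta^2),\qquad\kappa=O(\delta^\tau).$$

It also gives $d_y\ge\ell\delta$ wherever $F'=-\delta$. By (3.3) and (3.5),

$$S(\lambda)\le s-\frac{\lambda s}{1+\xi_1}+C\lambda\delta^2,$$

where $C$ is independent of $K$ once $\delta$ is small. Taking $K=C(1+\xi_1)$ shows by induction that $s_k\le K\delta^2$ for all $k$.

If $y_k$ lies to the right of all obstacles, the unit step is accepted. Indeed $S(1)=\kappa>0$, and the objective changes by

$$\kappa-s-\delta h_1=-s-\delta d_y(1+o(1)).$$

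This satisfies (2.3), by (3.3).

**b. Placement of the obstacles.** Let $\hat y$ be the right end of the last obstacle, with $\hat y=0$ initially. Run the algorithm on the current problem, and let $k$ be the first index with $y_k\ge\hat y+2\Lambda\delta$. Such an index exists. Otherwise $f_0$ would be bounded below along the run while $\Gamma_k\ge2\epsilon$ for all $k$, contrary to Theorem 3.1.

An earlier iteration with $y_i<\hat y$ evaluates only points whose first coordinate is less than $y_k$. An earlier iteration with $y_i\ge\hat y$ evaluates only $x^i+d^i$ and $x^{i+1}$. Hence all points evaluated so far have first coordinate at most $y_k+O(\delta^2)$.

Insert an obstacle centred at $\bar y=y_k+d_y^k$. It begins no earlier than $y_k+\ell\delta/2$, so it changes neither the previous iterations nor $H_k$ and $d^k$. Since $G(0)=0$, it does not change $\tilde d^k$ either.

The unit trial point has first coordinate $\bar y+O(\delta^2)$. There $F$ is unchanged and $0\le g=O(\delta^4)$. Since $\kappa\ge c\delta^3$, we have $0<S(1)\le\kappa$, and the unit step is still accepted. Thus

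$$|y_{k+1}-\bar y|=O(\delta^2),\qquad s_{k+1}=O(\delta^\tau).\tag{3.6}$$

The new right end is at most $\hat y+8\Lambda\delta$.

**c. The time spent at an obstacle.** Let $\theta<\tau-2$, and put

$$q=\delta^{2+\theta},\qquad \psi=\delta^{-\theta}\phi(2\Lambda\delta).$$

Consider an iteration $i>k$ with $|y_i-\bar y|\le t_0\delta$ and $s_i\le t_0q$. There $F'=-\delta$.

We claim that a trial step with $h=h_\lambda\ge\ell\delta/8$ is rejected. If it is feasible, the objective changes by at least

$$-s_i-3t_0\delta^2-\omega\delta h>-2\omega\delta h.$$

But (2.3) requires a change of at most

$$-\frac{\alpha\lambda\delta d_y}{1+\xi_1}\le-\frac83\,\omega\delta h.$$

This proves the claim.

If $h_\lambda<\ell\delta/8$, both $y_i$ and $y_i+h_\lambda$ lie where $g$ is quadratic. Hence $R(h_\lambda)=\delta^\theta h_\lambda^2$. On the other hand $g(y_i+d_y)=0$, so

$$|R(d_y)|\le\delta^\theta(t_0^2\delta^2+2t_0\delta d_y)\le\tfrac14\delta^\theta d_y^2.$$

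Since $\kappa=o(q)$, we obtain

$$\tfrac12\delta^\theta d_y^2\le Q_\lambda\le\tfrac32\delta^\theta d_y^2.$$

This holds for $\lambda=\lambda_i$ and for all $\lambda\le\ell/(16\Lambda)$. By Lemma 3.1, (2.3) holds for all $\lambda\le c$. Also $\mu/q\le C\psi$, by (3.3) and $\|d^{i-1}\|\le2\Lambda\delta$. With $v_i=\sqrt{s_i/q}$, Lemma 3.3 therefore gives

$$\lambda_i\le C(v_i+\psi),\qquad v_{i+1}\le\varrho v_i+C\psi.$$

By (3.6), $v_{k+1}=o(1)$. Suppose that $\psi$ is below a sufficiently small constant. Then, by induction, $s_i\le t_0q$ for as long as $|y_i-\bar y|\le t_0\delta$. The first $l$ of these iterations advance $y$ by at most $C\delta(v_{k+1}+l\psi)$. So at least $c/\psi$ iterations are needed to leave the interval. If $\psi$ is not below that constant, the same bound holds with a smaller $c$, since each obstacle accounts for at least one iteration.

**d. Completion of the problem.** Insert $J=\lfloor\delta^{-2}\rfloor$ obstacles. Let $k$ be the index at which part b would insert the next one. Instead, let $F'$ rise smoothly from $-\delta$ to $\delta$ on $[y_k+\delta,y_k+2\delta]$, with $|F''|\le C$, and keep $F'=\delta$ thereafter. The run up to $x^k$ is unchanged.

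The feasible level sets of $f_0$ are now compact, so $A_2$ holds. Moreover $\inf F\ge-C\delta^2(J+1)\ge-C$, which gives $B_\theta$(iii). By part a, $N(\epsilon)>k\ge J$. If $\theta<\tau-2$, part c gives $N(\epsilon)\ge cJ/\psi$. ∎

**Corollary 3.1.** *For the rule (2.5), any matrix rule and $\theta\ne\tau-2$, the worst case of $N(\epsilon)$ under $B_\theta$ has exact order $\epsilon^{-2-\gamma}$, with $\gamma$ given by (1.1). Here $L$ and $\chi$ are fixed as in Theorem 3.2. In particular, the order is $\epsilon^{-2-\nu}$ under $B_0$.*

## 4. Rate of convergence

We now consider a single run near a solution. In this section, constants may depend on the problem.

**Assumption $A_4$.** The functions $f_0,\dots,f_m$ are twice continuously differentiable. The run is infinite and converges to a KKT point $x^*$, with multiplier $u^*$, at which the strong second-order sufficient condition holds.

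The superlinear convergence theorem of [6] uses $A_1$–$A_4$ and a Dennis–Moré condition. We first determine what remains without that condition.

We use two standard consequences of $A_1$ and $A_4$. For feasible $x$ near $x^*$ and $u$ near $u^*$,

$$f_0(x)-f_0(x^*)\ge c\|x-x^*\|^2,\qquad \|x-x^*\|\le C\|\Phi(x,u)\|.\tag{4.1}$$

The first is quadratic growth. For the second, see [4, 5].

**Theorem 4.1.** *Suppose that $A_1$–$A_4$ hold. Let $\theta\in[0,1]$ with $\theta\ne\tau-2$. If $\theta>0$, suppose that the constraint Hessians are $\theta$-Hölder on bounded sets. For the rule (2.5),*

$$\|x^k-x^*\|=O(k^{-1/\gamma})\quad\text{if }\gamma>0,$$

*and convergence is R-linear if $\gamma=0$. For any tilting function with $\phi(0+)>0$, convergence is R-linear.*

PROOF: Assumption $B_\theta$ holds by compactness. Put $e_k=\|x^k-x^*\|$ and $E_k=f_0(x^k)-f_0(x^*)$, and let $k$ be large. The function $\pi$ is Lipschitz near $x^*$, with $\pi(x^*)=u^*$. Hence $\Gamma_k\to0$ and, by (4.1) and Lemma 2.1,

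$$e_k\le C\Gamma_k\le C\|d^k\|.$$

Since $\eta_k\ge c$, it follows that $A^k$ is the active set at $x^*$.

By (2.7),

$$a\|d\|^2\le r|z|\le-\nabla_x\mathcal L(x,u^*)^Td+\sum_ju_j^*|f_j|\le Ce_k.$$

Thus $d\to0$ and $\mu_j\le Ce_k$. Put $\bar u=u/u_0$. Lemma 2.1 gives $\|\bar u-u^*\|\le C(e_k+\|d\|)$. For $j\in A^k$, complementarity gives

$$(\bar u_j-u_j^*)(f_j+\nabla f_j^Td+\mu_j)\ge0.$$

Using (2.6), we obtain

$$a\|d\|^2\le-\nabla_x\mathcal L(x,u^*)^Td+\sum_{j\in A^k}(\bar u_j-u_j^*)(f_j+\mu_j)\le Ce_k(e_k+\|d\|).$$

So $\|d^k\|$ and $e_k$ have the same order. Since $\bar u\to u^*$ and $u_0\ge c$, (2.7) now gives

$$r|z_k|\ge c\Big(e_k^2+\sum_ju_j^*|f_j|\Big)\ge cE_k.$$

Consequently $E_{k+1}\le(1-c\lambda_k)E_k$, and (3.1) becomes

$$\lambda_k\ge c\min\{1,\ \sigma_kE_ke_k^{-2-\theta}\}.$$

If $\phi(0+)>0$, then $\lambda_k\ge c$ by (4.1). If $\theta>\tau-2$, then $\lambda_k\ge c$ by the last statement of Lemma 3.1.

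For (2.5), the inequality $e_k\le e_{k-1}+2\|d^{k-1}\|\le C\|d^{k-1}\|$ gives $\sigma_k\ge ce_k^\nu$. Since $e_k\le CE_k^{1/2}$ and $\nu-2-\theta<0$,

$$\lambda_k\ge c\min\{1,E_k^{(\nu-\theta)/2}\}.$$

In every case of (2.5), therefore, $E_{k+1}\le E_k-cE_k^{1+\gamma/2}$. This gives $E_k=O(k^{-2/\gamma})$ if $\gamma>0$, and linear decrease if $\gamma=0$. Now apply (4.1). ∎

The sublinear rate is attained, even with convexity and strict complementarity.

**Theorem 4.2.** *Use the rule (2.5) and $H_k=I$, and let $0<\theta<\min\{\nu,\tau-2\}$. Consider (3.2) with*

$$F(y)=\tfrac12My^2,\qquad M=4(1+\xi_1),\qquad g(0)=g'(0)=0,\qquad g''(y)=2-\min\{1,y_+^\theta\},$$

*where $y_+=\max\{y,0\}$. Start with a sufficiently small $y_1>0$ and slack $y_1^{\tau-1}\le s_1\le2y_1^{\tau-1}$. Then $A_1$–$A_4$ hold with $x^*=0$, and $\|x^k\|$ has exact order $k^{-1/(\nu-\theta)}$.*

PROOF: Both $f_0$ and $f_1$ are convex and have $\theta$-Hölder Hessians. The solution is the origin, with multiplier $1$. The Hessian of the Lagrangian is $\operatorname{diag}(M,0)$, and the tangent space is the $y$-axis. Here $\gamma=\nu-\theta$. Below, $o(1)$ refers to $y_1\to0$.

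At the first iteration, Lemma 3.2 gives $d_y=-4y_1(1+o(1))$. Also $\mu$ has order $s_1\gg\|d\|^2$, so $\kappa$ has exact order $y_1^\tau$. Since $\tilde d$ is parallel to $\nabla f_1$, its $y$-component is $O(y_1s_1)=O(y_1^\tau)$. Thus $R(h_1)-R(d_y)=O(y_1^{\tau+1})$, and $S(1)=\kappa(1+o(1))$. The objective changes by $-s_1(1+o(1))$, so the unit step is accepted. Therefore

$$y_2=-3y_1(1+o(1)),\qquad s_2=O(y_1^\tau).$$

For $k\ge2$, put $t_k=-y_k$ and $v_k=(s_k/t_k^{2+\theta})^{1/2}$. We show by induction that

$$0<t_k\le4y_1,\qquad \sigma_k\le(4Mt_k)^\nu,\qquad v_k\le\bar v,\tag{4.2}$$

where $\bar v\le1$ is a small constant. These inequalities hold for $k=2$, because $\tau>2+\theta$.

Assume (4.2), and write $t=t_k$. Lemma 3.2 gives

$$d_y=Mt(1+o(1)),\qquad h_\lambda=\lambda(d_y+O(t^2)),\qquad \kappa=O(t^\tau),\qquad \mu=O(t^{2+\nu}).$$

An accepted step satisfies $F(y+h_\lambda)-F(y)\le s=o(t^2)$, and hence $h_\lambda\le5t/2$. For the arguments that occur,

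$$R(h)=h^2-c_\theta(h-t)_+^{2+\theta},\qquad c_\theta=\frac1{(1+\theta)(2+\theta)}.$$

Consequently

$$Q_\lambda=c_\theta\big[(d_y-t)^{2+\theta}-\lambda^{-2}(h_\lambda-t)_+^{2+\theta}\big]+O(t^\tau).$$

Since $M>4$, we have $d_y-t\ge0.7d_y\ge2t$. If $h_\lambda\le5t/2$, then $(h_\lambda-t)_+\le0.6h_\lambda\le2t$. In that range the bracket lies between $(0.13-o(1))(2t)^\theta d_y^2$ and $d_y^{2+\theta}$.

Lemma 3.3 therefore applies with $q=t^{2+\theta}$, its hypothesis on (2.3) being supplied by Lemma 3.1. It gives

$$t_k>t_{k+1}\ge t_k\big(1-C(v_k+t_k^\gamma)\big),\qquad \big(s_{k+1}/t_k^{2+\theta}\big)^{1/2}\le\varrho v_k+Ct_k^\gamma.\tag{4.3}$$

Choose $\bar v$, and then $y_1$, so small that

$$t_k/t_{k+1}\le2,\qquad \varrho\,(t_k/t_{k+1})^2\le\varrho':=(1+\varrho)/2.$$

For small $y_1$ we then have $v_{k+1}\le\varrho'v_k+Ct_k^\gamma\le\bar v$ and $\|d^k\|\le4Mt_{k+1}$. This completes the induction.

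Since $1+\theta/2+\gamma<2$, (4.3) also gives

$$v_{k+1}/t_{k+1}^\gamma\le\varrho'\,v_k/t_k^\gamma+C.$$

So $v_k/t_k^\gamma$ is bounded, and $t_k-t_{k+1}\le C't_k^{1+\gamma}$ for some $C'$ depending on the run. Together with $t_{k+1}\ge t_k/2$, this gives $t_{k+1}^{-\gamma}-t_k^{-\gamma}\le4C'$. Hence $t_k\ge c'k^{-1/\gamma}$ for some $c'>0$.

Finally, $t_k$ decreases and $\Gamma_k\ge Mt_k/2$, so Theorem 3.1 gives $t_k\to0$. By (4.2), $x^k\to0$. Thus $A_1$–$A_4$ hold, and Theorem 4.1 supplies the upper bound. ∎

Letting $\theta$ tend to zero shows that the exponent $1/\nu$, which Theorem 4.1 gives under $A_1$–$A_4$ alone, cannot be increased.

We now bound what a small tilt can gain when the matrices are exact.

**Theorem 4.3.** *Let $f_0=w+\frac12(y^2+w^2)$ and $f_1=-w$. Take $H_k=I$, the exact Hessian of the Lagrangian. For any tilting function and any feasible start with $y_1\ne0$, the run is infinite and tends to the solution $0$. There is $c>0$, depending on the run, such that*

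$$|y_{k+1}|\ge c\,\phi(c|y_{k-1}|)\,|y_k|,\qquad k\ge2.\tag{4.4}$$

*If $\phi(0+)>0$, convergence is not R-superlinear. If $\phi(t)=\min\{\sigma_1,t^{\nu'}\}$ with $\nu'>0$, the R-order is at most $(1+\sqrt{1+4\nu'})/2$.*

PROOF: The iterates lie in a compact level set, so $B_0$ holds. By (2.6), $d_y=-u_0y$. The correction has no $y$-component. Hence $y_{k+1}=(1-\lambda_ku_0)y_k$.

If $A^k$ is empty, then $u_0=1$ and $d_w=-1-w$. The unit step is infeasible, so $y_{k+1}/y_k\ge1-\beta$.

Otherwise $d_w\ge-w$, and (2.6) gives

$$u_1=u_0(1+w)+d_w\ge1-(1+w)(1-u_0).$$

Since $1-u_0=\xi_ku_1$, it follows that

$$1-u_0\ge\frac{\xi_k}{1+\xi_k(1+w)}\ge c\sigma_k.$$

In both cases $|y_{k+1}|\ge c\sigma_k|y_k|$, so the run is infinite. Lemma 2.1 gives $\|d^{k-1}\|\ge c\Gamma_{k-1}\ge c|y_{k-1}|$, which proves (4.4). By Theorem 3.1, a subsequence tends to the unique KKT point $0$. Monotonicity of $f_0$ then gives convergence of the whole sequence.

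If $\phi(0+)>0$, (4.4) bounds $|y_k|$ below by a geometric sequence. For the power rule, $l_k=-\log|y_k|$ satisfies $l_{k+1}\le l_k+\nu'l_{k-1}+C$ for large $k$. Hence $l_k=O(p^k)$, where $p>1$ solves $p^2=p+\nu'$. ∎

Theorems 3.1, 3.2 and 4.3 together give the following.

**Corollary 4.1.** *Fix a matrix rule. The algorithm has an $O(\epsilon^{-2})$ worst-case bound under $B_0$, for all $L$ and $\chi$, if and only if $\phi(0+)>0$. In that case it does not converge superlinearly with exact Hessians on the problem of Theorem 4.3. A power rule that attains R-order $p>1$ in Theorem 4.3 needs at least $c\,\epsilon^{-2-p(p-1)}$ iterations in the worst case under $B_0$.*

In particular, R-order two with a power rule costs at least $c\,\epsilon^{-4}$ iterations in the worst case.

## 5. Concluding remarks

We have obtained matching upper and lower bounds for the algorithm of [6]. With Lipschitz gradients, its vanishing tilt costs a factor $\epsilon^{-\nu}$ relative to a fixed tilt. When the Dennis–Moré condition fails, it can turn a linear local rate into a sublinear one. Both losses disappear when the constraint Hessians are Hölder continuous with exponent $\theta\ge\nu$ or $\theta>\tau-2$. We have not settled the borderline case $\theta=\tau-2<\nu$.

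The lower bounds concern the algorithm of Section 2, and are not bounds for all feasible methods. They do not cover rules that raise the tilt in response to short steps, or the different corrections used in [7, 8, 13]. As in [1], the hard problems of Theorem 3.2 occupy a region that grows as $\epsilon\to0$, and the second derivatives of their objectives are bounded but not equicontinuous. Theorem 4.3 concerns the exact Hessian, and does not exclude a higher order with matrices rescaled according to $\sigma_k$.
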